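# Federated Composite Optimization without Client Proximal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated composite optimization minimizes a smooth loss, held by clients, plus a non-smooth regularizer. Federated Dual Averaging profits from local computation, but its clients evaluate a proximal map at every step. We determine what is possible when the regularizer is left to the server. The parties may compute anything and encode messages in any way. Only the number of rounds $R$ and the number of bits are limited.

For condition number $\kappa$, fixed $R$, and $o(d^2)$ bits in dimension $d\to\infty$, we show that the optimal worst-case contraction of the distance to the optimum is exactly $1/T_R(\frac{\kappa+1}{\kappa-1})$, where $T_R$ is the Chebyshev polynomial. The lower bound holds for identical clients with a noiseless quadratic loss, and a splitting method attains it for heterogeneous clients. We also find the optimal rate for convex losses and extend the lower bounds to the Lasso. Our main tool is a communication lower bound for following a vector through a chain of random rotations. It also removes the span assumption from the classical round lower bound for smooth convex distributed optimization.

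## 1 Introduction

Federated learning saves communication by letting clients work between synchronizations. Yuan, Zaheer and Reddi (2021) brought this idea to regularized problems through *Federated Composite Optimization*:

$$\min_{w\in\mathbb R^d}\ \Phi(w):=F(w)+\psi(w),\qquad F:=\frac1M\sum_{m=1}^M F_m. \tag{FCO}$$

Suppose the clients are identical, noiseless and $L$-smooth, and start at distance $D$ from an optimum. Their algorithm FedDualAvg then has error $O(LD^2/(KR))$ after $R$ rounds of $K$ local steps. One round suffices for any accuracy if $K$ is large enough.

Each local step evaluates a proximal map of $\psi$, which can be expensive. Yuan et al. therefore also tested "only server proximal" (OSP) variants, whose clients never use $\psi$. These variants were competitive on some tasks, including the Lasso, and poor on others. This leaves a question: **can a better OSP algorithm retain the benefit of local computation?**

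A convincing negative answer has to cover more than gradient steps. Clients could solve local problems exactly or upload sketches of their Hessians, and the server could broadcast a compressed model of $\psi$. We therefore allow arbitrary protocols.

**Contributions.**

- We determine the exact minimax error of OSP protocols for strongly convex losses with subquadratic communication (Section 4.1). It is the same for identical and for heterogeneous clients.
- For identical convex losses and a $G$-Lipschitz regularizer, we show that the optimal rate is $\min\{LD^2/R^2,\ GD/R\}$ (Section 4.2). Beyond quadratics, even $\exp(o(d/R^3))$ bits do not improve it.
- We transfer the lower bounds to the Lasso and to heterogeneous problems without a regularizer (Section 4.3).
- We prove a version of the pointer-chasing lower bound in which pointers are unit vectors and tables are rotations (Section 4.4).

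**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\mathrm{prox}_{\gamma f}(u):=\arg\min_w\{\gamma f(w)+\frac12\|w-u\|^2\}$. We write $\mathrm{top}_k(\Sigma)$ for the sum of the $k$ largest eigenvalues of $\Sigma$. Mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. The symbols $O,\lesssim,\gtrsim$ hide absolute constants.

### 1.1 Additional Related Work

**Server-side proximal methods.** FedDR (Tran-Dinh et al., 2021) and the method of Dai, Pan and Yan (2026) apply the regularizer only at the server. The latter needs $O(1/\epsilon)$ rounds for convex losses. Our algorithm is a Peaceman–Rachford method (Lions and Mercier, 1979), like FedSplit (Pathak and Wainwright, 2020). Giselsson and Boyd (2017) found the best contraction with a constant step, and Davis and Yin (2017) used varying steps to accelerate splitting. We choose a schedule that is exactly optimal at every horizon.

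**Lower bounds on rounds.** The closest work is Arjevani and Shamir (2015). They prove the $1/R^2$, $1/R$ and $\exp(-O(R/\sqrt\kappa))$ barriers for heterogeneous machines under a generalized span assumption. Without that assumption, they treat one round with $o(d^2)$ bits. We borrow their division of a chain into odd and even links. Woodworth and Srebro (2016) cover randomized algorithms that use gradient and proximal oracles, and Nemirovski (1992) gives exact Chebyshev-type bounds for linear equations with a matrix-vector oracle. Oracle bounds do not constrain a party that sees its whole function and sends an arbitrary summary.

**Communication complexity.** Tsitsiklis and Luo (1987) and Vempala, Wang and Woodruff (2020) bound the total number of bits needed for optimization. To our knowledge, the accelerated round barriers were not previously known for arbitrary protocols. Our order of conditioning comes from the pointer-chasing argument of Nisan and Wigderson (1993); see also Yehudayoff (2020). That argument relies on independent table entries. The values of a rotation are strongly dependent, so we need a different measure of progress.

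## 2 Preliminaries

### 2.1 Problem Class

**Assumption 1.** Let $0\le\mu<L$ and $G,D>0$.

(a) Each $F_m:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth.

(b) The regularizer $\psi$ is convex and $G$-Lipschitz.

(c) $\Phi$ has a minimizer $w^\star$ with $\|w^\star-w_0\|\le D$ and $\|\nabla F_m(w^\star)\|\le G$ for all $m$.

For identical clients, the gradient bound in (c) follows from (b). The parameters and the initialization $w_0$ are public.

### 2.2 Only-Server-Proximal Protocols

**Definition 2.1.** In an *OSP protocol*, client $m$ is given all of $F_m$, and only the server is given $\psi$. In each of $R$ rounds, the server sends messages to the clients and the clients reply. The server then outputs $\hat w$. All computation is unrestricted and may be randomized.

The protocol has *load* at most $b$ if, for every distribution over instances, the mutual information between the instance and all received messages is at most $b$.

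Two examples are relevant.

- **Bits.** Messages whose prescribed lengths sum to $b$ bits have load at most $b$.
- **Vectors at precision $p$.** A vector $x$ with $\|x\|\le 2^ps\sqrt d$ arrives as $x+sZ$, where $s>0$ is fixed and $Z\sim\mathcal N(0,I_d)$. By the Gaussian channel capacity formula, each vector adds at most $(p+1)d$ to the load.

Shared randomness is free, since the server can send a seed at no load. A client that knows $F_m$ can run any number of local steps, so our lower bounds hold for every $K$.

## 3 Proposed Algorithm: Federated Chebyshev Splitting

For $\mu>0$, define

$$\cosh\theta:=\frac{L+\mu}{L-\mu}\quad(\theta>0),\qquad \gamma_r:=\frac{\tanh(r\theta)}{\sqrt{L\mu}}.$$

With $\kappa=L/\mu$, we have $\cosh(R\theta)=T_R(\frac{\kappa+1}{\kappa-1})$.

> **Algorithm 1: Federated Chebyshev Splitting**
>
> Set $u_0^m=w_0$ for every client. For $r=1,\dots,R$:
>
> 1. The server broadcasts $w_{r-1}$.
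> 2. Client $m$ computes $x_r^m=\mathrm{prox}_{\gamma_{r-1}F_m}(2w_{r-1}-u_{r-1}^m)$.
> 3. Client $m$ sends $u_r^m=x_r^m-\gamma_r\nabla F_m(x_r^m)$.
> 4. The server sets $w_r=\mathrm{prox}_{\gamma_r\psi}\big(\frac1M\sum_m u_r^m\big)$.

Step 2 is a smooth unconstrained problem that does not involve $\psi$. The first round is a proximal gradient step of size $2/(L+\mu)$. Later steps increase toward the usual Peaceman–Rachford value $1/\sqrt{L\mu}$.

## 4 Theoretical Results

Throughout, $C_0$ is a sufficiently large absolute constant and

$$\varepsilon:=\frac{C_0\sqrt{R^3(b+R)}}{d}.$$

### 4.1 Strongly Convex Losses: The Exact Minimax Error

**Theorem 4.1.** Consider Assumption 1 with $\mu>0$.

(a) Algorithm 1 satisfies $\|w_R-w^\star\|\le D/\cosh(R\theta)$. For $0<\eta\le D$, rounding its messages to $O\big(\log(2dMR(D+G/\sqrt{L\mu})/\eta)\big)$ bits per coordinate adds at most $\eta$ to this bound.

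(b) For every $R$-round OSP protocol with load at most $b$, there is an instance with identical clients and a quadratic loss such that

$$\mathbb E\|\hat w-w^\star\|^2\ \ge\ \Big(1-\varepsilon-\frac{4L^2D^2}{G^2}\Big)\frac{D^2}{\cosh^2(R\theta)}.$$

**Remark.** Fix $M$ and $R$. Let $d\to\infty$ with $d\log d\ll b\ll d^2$, and then let $G\to\infty$. The minimax root-mean-square error tends to exactly $D/\cosh(R\theta)$. In this limit, neither identical data nor messages of length $d^{1.99}$ improve on Algorithm 1, even by a constant factor.

The exponent $2$ cannot be raised for quadratic losses. With $d^2$ bits, up to logarithms, a client can upload its loss and the server can finish alone.

### 4.2 Convex Losses: When Local Computation Helps

**Theorem 4.2.** Consider Assumption 1 with $\mu=0$ and identical clients. Let

$$\mathcal E:=\min\Big\{\frac{LD^2}{R^2},\ \frac{GD}{R}\Big\}.$$

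(a) Some $R$-round OSP protocol achieves $\Phi(\hat w)-\Phi(w^\star)\lesssim\mathcal E$ using $O\big(Rd\log(dR(\frac{LD}{G}+\frac{G}{LD}))\big)$ bits.

(b) If $\varepsilon\le1/4$, every $R$-round OSP protocol with load at most $b$ has $\mathbb E\,\Phi(\hat w)-\Phi(w^\star)\gtrsim\mathcal E$ on some instance with a quadratic loss.

(c) If non-quadratic losses are allowed, the same lower bound holds whenever $d\ge C_0R^3\log(b+2R)$.

**Remark.** When $G\gtrsim LD/R$, the accelerated proximal gradient method is optimal with one client gradient per round. On the same instances, the error of FedDualAvg tends to zero as $K\to\infty$. Its gain from local steps therefore depends on client access to $\psi$. Without that access, local computation improves the worst-case rate only when $G\ll LD/R$.

### 4.3 The Lasso and Heterogeneous Clients

Call a client *rotation-equivariant* if applying an orthogonal change of coordinates to its loss, to $w_0$ and to its received vectors applies the same change to its replies, in distribution. Examples include local gradient steps, momentum, control variates, Newton steps and exact proximal steps on the loss. The Euclidean versions of FedMiD-OSP and FedDualAvg-OSP have such clients.

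**Corollary 4.3.** The lower bounds of Theorems 4.1(b) and 4.2(b), with $G$ replaced by $\lambda$, hold in each of the following settings.

(a) The regularizer is $\psi(w)=\lambda\|Aw\|_1$, where the orthogonal matrix $A$ is given only to the server.

(b) The regularizer is $\psi(w)=\lambda\|w\|_1$, messages are vectors at finite precision, and clients are rotation-equivariant. The server is unrestricted.

The next corollary needs no regularizer.

**Corollary 4.4.** Let $\psi=0$ and $M=2$. For every $R$-round protocol with load at most $b$, there are convex $L$-smooth quadratics $F_1,F_2$ with a common minimizer $w^\star$ at distance $D$ from $w_0$ such that

$$\mathbb E F(\hat w)-F(w^\star)\ge(1-\varepsilon)\frac{LD^2}{8(2R+1)^2}.$$

This is the smooth convex barrier of Arjevani and Shamir (2015), with a bound on communication in place of their span assumption.

### 4.4 Proof Sketch and Discussions

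**Step 1: A chasing game.** Merge all clients into one party and put $N=2R+1$. Let $U_1,\dots,U_N$ be independent random maps with common law $\nu$. The client holds the odd maps and the server holds the even ones. Starting from a fixed $v_0$, set $v_j=U_j(v_{j-1})$.

The parties alternate messages $Y_1,\dots,Y_{2R}$, beginning with the server. The server then produces an output $Y_N$. We write $\Pi=(Y_1,\dots,Y_{2R})$ and assume $I(U_1,\dots,U_N;\Pi)\le b$.

By passing the current state back and forth, the server can learn $v_{N-1}$. For rotations, it cannot get one step further.

**Lemma 4.5 (Rotation chasing).** Let $\nu$ be Haar measure on $SO(n)$, and let $v_0$ be a unit vector. Every unit vector $u$ output by the server satisfies

$$\mathbb E\langle u,v_N\rangle^2\lesssim\frac{\sqrt{N(b+N)}}{n}.$$

**Step 2: Measuring progress by subspaces.** The messages can reveal many coordinates of $v_j$, so its conditional law need not be close to uniform. We instead track how much of its squared norm lies in the best $k$-dimensional subspace. This mass may pass through the next rotation intact. The key point is that it is not amplified: each rotation adds only a small error.

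**Step 3: Encoding the chain.** We construct instances whose minimizer is $(a_1v_1,\dots,a_Nv_N)$ for public weights $a_j$. The loss uses the odd maps, and the regularizer uses the even maps. In the strongly convex case, the last block can carry a fraction arbitrarily close to $1/\cosh^2(R\theta)$ of the squared norm. By Lemma 4.5, the server misses almost all of it.

## 5 Conclusion

We determined the limits of leaving the regularizer to the server, with no structural restriction on the algorithm. For sufficiently strong regularizers, identical clients are as hard as heterogeneous ones, and subquadratic communication gives no advantage over one vector per message.

Our quadratic bounds allow a total load of order $d^2/R^3$. We do not know whether the factor $R^3$ can be removed.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
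- S. Dai, J. Pan and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.
- D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*, 2017.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control*, 2017.
- P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
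- R. Pathak and M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- Q. Tran-Dinh, N. Pham, D. Phan and L. Nguyen. FedDR: Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.
- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- S. Vempala, R. Wang and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 2020.
- H. Yuan, M. Zaheer and S. Reddi. Federated composite optimization. *ICML*, 2021. arXiv:2011.08474.

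# Appendices

Appendix A collects standard tools, and Appendix B proves Lemma 4.5. Appendices C and D prove the two theorems. Appendix E proves the corollaries. Each lower bound is proved on average over a random instance, and hence holds for some fixed instance.

## A Theoretical Background and Technicalities

**Proposition A.1.** If $\langle g-\mu a,La-g\rangle\ge0$, then $g=Ha$ for a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$.

*Proof.* The hypothesis says that $\|g-\frac{L+\mu}2a\|\le\frac{L-\mu}2\|a\|$. A reflection multiplied by a scalar in $[0,\frac{L-\mu}2]$ therefore maps $a$ to $g-\frac{L+\mu}2a$. Add $\frac{L+\mu}2I$. ∎

For a $\mu$-strongly convex, $L$-smooth $f$, the hypothesis holds with $a=x-y$ and $g=\nabla f(x)-\nabla f(y)$ (Nesterov, 2004, Theorem 2.1.12).

**Proposition A.2** (Meckes, 2019, Theorem 5.17). There is an absolute $c>0$ such that the following holds. If $W$ is Haar on $SO(\ell)$, $\ell\ge4$, and $f$ is $\Lambda$-Lipschitz in Frobenius norm, then for $t\ge0$,

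$$\Pr[f(W)\ge\mathbb Ef(W)+t]\le e^{-c\ell t^2/\Lambda^2}.$$

**Proposition A.3** (Schmidt et al., 2011, Proposition 2). Let $f$ be convex and $\beta$-smooth, let $h$ be closed, proper and convex, and let $x^\star$ minimize $f+h$. Starting from $y_0=x_0$, set

$$x_r=\mathrm{prox}_{h/\beta}\big(y_{r-1}-(\nabla f(y_{r-1})+e_r)/\beta\big),\qquad y_r=x_r+\tfrac{r-1}{r+2}(x_r-x_{r-1}).$$

Then

$$(f+h)(x_R)-(f+h)(x^\star)\le\frac{2\beta}{(R+1)^2}\Big(\|x_0-x^\star\|+\frac2\beta\sum_{r=1}^Rr\|e_r\|\Big)^2.$$

We also use the chain rules for $I$ and $\mathrm{KL}$, Pinsker's inequality, and the Donsker–Varadhan inequality

$$\mathbb E_qX\le\mathrm{KL}(q\|\nu)+\log\mathbb E_\nu e^X.$$

## B Proof of Lemma 4.5: Rotation Chasing

### B.1 Main Lemmas

We reveal the states alongside the messages. Let $\mathcal H_0$ be empty, and set

$$\mathcal H_j:=(v_0,Y_1,v_1,Y_2,\dots,v_{j-1},Y_j).$$

Let $q_j$ be the conditional law of $U_j$ given $\mathcal H_{j-1}$. The first lemma holds for any law $\nu$.

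**Lemma B.1.** The conditional law of $U_j$ given $\mathcal H_j$ is also $q_j$. Moreover,

$$\sum_{j=1}^N\mathbb E\,\mathrm{KL}(q_j\|\nu)\le b.$$

**Lemma B.2 (One-step analysis).** Let $n\ge8$ and $1\le k\le n/2$, and let $\nu$ be Haar measure on $SO(n)$. Let $v$ be a random unit vector with $\Sigma=\mathbb Evv^\top$, and let $U\sim q$ be an independent random rotation. For any rank-$k$ orthogonal projections $P_v$ depending on $v$,

$$\mathbb E\|P_vUv\|^2\le\mathrm{top}_k(\Sigma)+\frac{8k}n+\frac{C(1+\mathrm{KL}(q\|\nu))}{kn},$$

where $C$ is an absolute constant.

*Proof of Lemma 4.5.* Take $k=\lceil\sqrt{(b+N)/N}\rceil$. If $n<8$ or $k>n/2$, then $\sqrt{N(b+N)}/n\ge1/4$ and the claim is trivial. Otherwise, define

$$\Sigma_j:=\mathbb E[v_jv_j^\top\mid\mathcal H_j]=\mathbb E_{U\sim q_j}[Uv_{j-1}v_{j-1}^\top U^\top].$$

The equality follows from Lemma B.1. Since $q_1=\nu$, we have $\Sigma_1=I/n$.

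Fix $j\ge2$ and condition on $\mathcal H_{j-1}$. Then $q_j$ is fixed, $v_{j-1}$ has second-moment matrix $\Sigma_{j-1}$, and $\Sigma_j$ is a function of $v_{j-1}$. Apply Lemma B.2 with the projection onto $k$ leading eigenvectors of $\Sigma_j$:

$$\mathbb E[\mathrm{top}_k(\Sigma_j)\mid\mathcal H_{j-1}]\le\mathrm{top}_k(\Sigma_{j-1})+\frac{8k}n+\frac{C(1+\mathrm{KL}(q_j\|\nu))}{kn}.$$

Taking expectations and summing gives

$$\mathbb E\,\mathrm{top}_k(\Sigma_N)\le\frac{8Nk}n+\frac{C(N+b)}{kn}\lesssim\frac{\sqrt{N(b+N)}}n.$$

The output $u$ is determined by $\mathcal H_N$. Hence $\mathbb E\langle u,v_N\rangle^2=\mathbb E\,u^\top\Sigma_Nu\le\mathbb E\,\mathrm{top}_k(\Sigma_N)$. ∎

### B.2 Deferred Proof of Lemma B.1

A party's private data consist of its maps, its random bits, and any channel noise on its outgoing messages. We show by induction that the two parties' data are independent given $\mathcal H_j$. This is true for $j=0$.

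Consider the party that does not hold $U_j$. It sends $Y_j$. For $j\ge2$, it also holds $U_{j-1}$, and $v_{j-2}$ is part of $\mathcal H_{j-1}$. Thus the new pair $(v_{j-1},Y_j)$ is a function of $\mathcal H_{j-1}$ and this party's data.

Conditioning on a function of one of two independent variables preserves their independence and does not change the law of the other. This completes the induction and proves the first claim.

For the second claim, $\mathcal H_{j-1}$ is a function of $(U_{<j},\Pi)$, and $U_j$ is independent of $U_{<j}$. Therefore

$$\mathbb E\,\mathrm{KL}(q_j\|\nu)=I(U_j;\mathcal H_{j-1})\le I(U_j;\Pi\mid U_{<j}).$$

The right-hand sides sum to $I(U_1,\dots,U_N;\Pi)\le b$. ∎

### B.3 Deferred Proof of Lemma B.2

Let $E$ be spanned by $k$ leading eigenvectors of $\Sigma$. Write $v=v'+v''$ with $v'\in E$ and $v''\perp E$. Since $\operatorname{tr}\Sigma=1$,

$$\mathbb E\|v'\|^2=\mathrm{top}_k(\Sigma),\qquad \mathbb E\,v''v''^\top\preceq I/k. \tag{1}$$

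Let $T=U|_E$. Let $\tilde P_{v,T}$ be the orthogonal projection onto $\mathrm{range}(P_v)+\mathbb R\,Tv'$. It has rank at most $k+1$ and fixes $Uv'$. In particular,

$$\langle Uv',\tilde P_{v,T}Uv''\rangle=\langle Uv',Uv''\rangle=0.$$

Enlarging the projection has removed the cross term, so

$$\|P_vUv\|^2\le\|\tilde P_{v,T}Uv\|^2=\|v'\|^2+\|\tilde P_{v,T}Uv''\|^2. \tag{2}$$

For fixed $T$, define a seminorm on $n\times n$ matrices by

$$f_T(V):=\big(\mathbb E_v\|\tilde P_{v,T}Vv''\|^2\big)^{1/2}.$$

By (1), $f_T(V)\le\|V\|_F/\sqrt k$. Thus $f_T$ is $k^{-1/2}$-Lipschitz.

Let $\nu_T$ and $q_T$ be the conditional laws given $T$ under $\nu$ and $q$. Under $\nu_T$, we can write $U=U_T(I_E\oplus W)$, where $U_T$ is a fixed rotation extending $T$ and $W$ is Haar on $SO(n-k)$. For fixed $v$, the vector $Uv''$ is then uniform on a sphere of radius at most one in an $(n-k)$-dimensional space. Hence

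$$\mathbb E_{\nu_T}f_T^2\le\frac{k+1}{n-k}\le\frac{4k}n.$$

Put $Z=(f_T-\mathbb E_{\nu_T}f_T)_+$ and $a=ckn/2$. Proposition A.2 gives $\Pr_{\nu_T}[Z>t]\le e^{-at^2}$. Integrating this tail gives $\mathbb E_{\nu_T}e^{aZ^2/2}\le2$. By Donsker–Varadhan,

$$\mathbb E_{q_T}f_T^2\le\frac{8k}n+2\,\mathbb E_{q_T}Z^2\le\frac{8k}n+\frac4a\big(\mathrm{KL}(q_T\|\nu_T)+\log2\big).$$

Average over $T$ under $q$. The chain rule bounds the average conditional relative entropy by $\mathrm{KL}(q\|\nu)$. Since $v$ and $U$ are independent, $\mathbb E_qf_T(U)^2$ is the expectation of the last term in (2). Together with (1), this proves the lemma. ∎

### B.4 The Form Used Below

Take $w_0=0$ and $n=\lfloor d/N\rfloor$. We may assume $d\ge2N$, since otherwise $\varepsilon\ge1$. Write

$$w=(x_1,\dots,x_N,z),\qquad x_j\in\mathbb R^n,$$

where $z$ collects the remaining coordinates.

If the loss depends only on the odd rotations and the regularizer only on the even ones, an OSP protocol is a strategy in the chasing game. Apply Lemma 4.5 to a unit vector $u$ whose span contains the output block $\hat x_N$. Since $\|\hat x_N-av_N\|^2\ge a^2(1-\langle u,v_N\rangle^2)$, we obtain, for every $a>0$,

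$$\mathbb E\|\hat x_N-av_N\|^2\ge(1-\varepsilon)a^2,\qquad \Pr\big[\|\hat x_N-av_N\|<a/2\big]\le\tfrac43\varepsilon. \tag{3}$$

## C Proof of Theorem 4.1: Strongly Convex Losses

### C.1 Upper Bound

Let $g^m=\nabla F_m(w^\star)$, and define

$$e_r^m=u_r^m-w^\star+\gamma_rg^m,\qquad \Delta_r=w_r-w^\star,\qquad E_r^2=\frac1M\sum_m\|e_r^m\|^2.$$

Then $E_0\le D$.

**Server step.** Optimality gives $w^\star=\mathrm{prox}_{\gamma_r\psi}(w^\star-\gamma_r\nabla F(w^\star))$. Firm nonexpansiveness of the proximal map yields $\|\Delta_r\|^2\le\langle\Delta_r,\frac1M\sum_me_r^m\rangle$. This also holds at $r=0$. Consequently,

$$\|\Delta_r\|\le E_r,\qquad \frac1M\sum_m\|2\Delta_r-e_r^m\|^2\le E_r^2. \tag{4}$$

**Client step.** By Proposition A.1, $\nabla F_m(x_r^m)-g^m=H(x_r^m-w^\star)$ for some $\mu I\preceq H\preceq LI$. Steps 2 and 3 of the algorithm give

$$e_r^m=(I-\gamma_rH)(I+\gamma_{r-1}H)^{-1}(2\Delta_{r-1}-e_{r-1}^m).$$

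Since $\tanh\theta=2\sqrt{L\mu}/(L+\mu)$, the addition formula gives

$$\gamma_r=\frac{2+(L+\mu)\gamma_{r-1}}{L+\mu+2L\mu\gamma_{r-1}}.$$

The function $t\mapsto(1-\gamma_rt)/(1+\gamma_{r-1}t)$ is decreasing. Its values at $\mu$ and $L$ are $c_r$ and $-c_r$, where

$$c_r=\frac{L-\mu}{L+\mu+2L\mu\gamma_{r-1}}=\frac{\cosh((r-1)\theta)}{\cosh(r\theta)}.$$

By (4), $E_r\le c_rE_{r-1}$. Multiplying these inequalities proves the bound.

**Rounding.** Round each message to Euclidean accuracy $\eta/(3R)$, and let clients store the rounded $u_r^m$. Then $E_r\le c_rE_{r-1}+\eta/R$, so the total additional error is at most $\eta$. All messages lie within $O(\sqrt M D+G/\sqrt{L\mu})$ of $w_0$, which gives the bit count. ∎

### C.2 Lower Bound

Multiplying $\Phi$ by a constant, we may assume $L\mu=1$. Then $L+\mu=2\coth\theta$. We may also assume $\delta:=4L^2D^2/G^2<1$.

**Lemma C.1.** There are numbers $a_1,\dots,a_N>0$ and $g_1,\dots,g_N$ with the following properties.

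(i) $a_{2i-1}g_{2i-1}+a_{2i}g_{2i}=0$ for $1\le i\le R$, and $g_N=0$.

(ii) For $1\le i\le R$, we have $(g_{2i},g_{2i+1})^\top=H_i(a_{2i},a_{2i+1})^\top$ for a symmetric $2\times2$ matrix $H_i$ with $\mu I\preceq H_i\preceq LI$.

(iii) $\sum_ja_j^2=D^2$, $\ \sum_jg_j^2\le G^2$, and $a_N^2=(1-\delta)D^2/\cosh^2(R\theta)$.

*Proof of Theorem 4.1(b).* Put $\xi_i=(U_{2i+1}x_{2i},\,x_{2i+1})$. Give every client the loss

$$F(w)=\frac\mu2\big(\|x_1\|^2+\|z\|^2\big)+(g_1-\mu a_1)\langle v_1,x_1\rangle+\frac12\sum_{i=1}^R\langle\xi_i,(H_i\otimes I_n)\xi_i\rangle.$$

It depends only on the odd rotations. Its quadratic terms use disjoint blocks, so $\mu I\preceq\nabla^2F\preceq LI$.

Give the server $\psi=G\,\mathrm{dist}(\cdot,S)$, where

$$S=\{w:\ x_{2i}/a_{2i}=U_{2i}x_{2i-1}/a_{2i-1}\ \text{ for }1\le i\le R\}.$$

The point $w^\star=(a_1v_1,\dots,a_Nv_N,0)$ lies in $S$ and has norm $D$. By (ii),

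$$\nabla F(w^\star)=(g_1v_1,\dots,g_Nv_N,0).$$

For every $w\in S$, property (i) gives

$$\langle\nabla F(w^\star),w\rangle=\sum_{i=1}^R\frac{a_{2i-1}g_{2i-1}+a_{2i}g_{2i}}{a_{2i-1}}\langle v_{2i-1},x_{2i-1}\rangle=0.$$

Thus $-\nabla F(w^\star)$ belongs to $S^\perp$ and has norm at most $G$. It is therefore a subgradient of $\psi$ at $w^\star$, so $w^\star$ is the minimizer. By (3) and (iii),

$$\mathbb E\|\hat w-w^\star\|^2\ge(1-\varepsilon)a_N^2\ge\frac{(1-\varepsilon-\delta)D^2}{\cosh^2(R\theta)}.\qquad∎$$

### C.3 Deferred Proof of Lemma C.1

Let $\tau_i=\tanh(i\theta)$ and $p_i=1/\sinh((2i-1)\theta)$. Before rescaling, define

$$\begin{aligned}
a_{2i}^2&=\tau_ip_i,& g_{2i}&=a_{2i}/\tau_i &&(1\le i\le R),\\
a_{2i+1}^2&=\tau_ip_{i+1},& g_{2i+1}&=-a_{2i+1}/\tau_i&&(1\le i<R),\\
a_N^2&=2p_R\big(\coth\theta-\coth(2R\theta)\big),& g_N&=0.
\end{aligned}$$

For $i\ge2$, we have $a_{2i}g_{2i}=p_i=-a_{2i-1}g_{2i-1}$, as (i) requires.

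**Property (ii).** By Proposition A.1, it suffices to check that the pairs $a=(a_{2i},a_{2i+1})$ and $g=(g_{2i},g_{2i+1})$ satisfy

$$\|a\|^2+\|g\|^2=2\coth\theta\,\langle a,g\rangle.$$

Use $\tau_i+1/\tau_i=2\coth(2i\theta)$. For $i=R$, the identity is the definition of $a_N$. For $i<R$, it reads

$$\coth(2i\theta)(p_i+p_{i+1})=\coth\theta\,(p_i-p_{i+1}).$$

Both sides equal $2p_ip_{i+1}\cosh(2i\theta)\cosh\theta$.

**The last block.** The addition formulas give $p_i(\tau_{i-1}+\tau_i)=(\tau_i-\tau_{i-1})/\sinh\theta$. Since $\tau_0=0$,

$$\sum_{j=2}^{2R}a_j^2=\frac{\tanh(R\theta)}{\sinh\theta},\qquad a_N^2=\frac1{\sinh\theta\,\sinh(R\theta)\cosh(R\theta)}.$$

It follows that $a_N^2/\sum_{j=2}^Na_j^2=1/\cosh^2(R\theta)$.

**The first block.** Multiply all the numbers $a_j,g_j$ defined so far by a common factor so that $\sum_{j\ge2}a_j^2=(1-\delta)D^2$. Set

$$a_1=\sqrt\delta D,\qquad g_1=-a_2g_2/a_1.$$

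This completes (i). By (ii), $\sum_{j\ge2}g_j^2\le L^2D^2\le G^2/4$. Also $|g_1|\le LD/\sqrt\delta=G/2$. This proves (iii). ∎

## D Proof of Theorem 4.2: Convex Losses

### D.1 Upper Bound

Let $\chi$ be zero on the ball of radius $D$ around $w_0$ and $+\infty$ outside it. We apply Proposition A.3 in one of two ways, using a single client.

First, the server can run the method with $f=F$ and $h=\psi+\chi$. The client supplies one gradient per round. With exact messages, the error is at most $2LD^2/(R+1)^2$.

Second, let $\psi_\gamma$ be the Moreau envelope of $\psi$. It is convex and $1/\gamma$-smooth, and

$$\psi-\gamma G^2/2\le\psi_\gamma\le\psi.$$

The client can run the method with $f=\psi_\gamma$ and $h=F+\chi$. In round $r$, the server sends $\nabla\psi_\gamma(y_{r-1})$. The client returns $y_r$, or $x_R$ in the last round. For $\gamma=2D/(G(R+1))$, the error is at most

$$\frac{2D^2}{\gamma(R+1)^2}+\frac{\gamma G^2}2=\frac{2GD}{R+1}.$$

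In both cases, round queries and gradients so that $\|e_r\|\le\beta D/(R+1)^2$. This costs at most a factor of four. All queries lie within $3D$ of $w_0$. In this region the transmitted gradients have norm $O(G+LD)$, and $\Phi$ is $O(G+LD)$-Lipschitz. The stated number of bits therefore suffices, including for the final point. Choose the better of the two methods. ∎

### D.2 A Common Construction for the Lower Bounds

Use the blocks of Appendix B.4. Put $\rho=D/\sqrt N$ and fix a vector $x_0$. Given nonempty closed convex sets $K_j\subset\mathbb R^{2n}$, define

$$\delta_j(w)=\mathrm{dist}\big((x_{j-1},x_j),K_j\big),\qquad F=\frac L2\sum_{j\text{ odd}}\delta_j^2,\qquad \psi=G\Big(\sum_{j\text{ even}}\delta_j^2\Big)^{1/2}.$$

Terms of the same parity use disjoint blocks. Thus $F$ is convex and $L$-smooth, and $\psi$ is convex and $G$-Lipschitz. In both constructions below, a point of norm $D$ has every $\delta_j=0$, so the minimum is zero.

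It suffices to prove

$$\Pr\Big[\sum_j\delta_j(\hat w)\ge\rho/20\Big]\ge\frac12. \tag{5}$$

Indeed, on this event one parity contributes at least $\rho/40$ to the sum. By Cauchy–Schwarz, the sum of squares over that parity is $\gtrsim\rho^2/R\gtrsim D^2/R^2$. Hence $\Phi(\hat w)\gtrsim\mathcal E$.

### D.3 Quadratic Losses: Proof of Part (b)

Let $x_0=\rho v_0$, and let $K_j$ be the graph of the Haar rotation $U_j$. Then $\delta_j=\|x_j-U_jx_{j-1}\|/\sqrt2$. The loss is quadratic, and $\psi$ is $G$ times the distance to a subspace. The point $(\rho v_1,\dots,\rho v_N,0)$ has norm $D$ and value zero.

Rotations preserve distances, so the triangle inequality gives

$$\|x_N-\rho v_N\|\le\sqrt2\sum_j\delta_j(w). \tag{6}$$

Since $\varepsilon\le1/4$, the second inequality of (3) implies (5). ∎

### D.4 General Losses: Proof of Part (c)

Here we encode ordinary pointer chasing. Let $\alpha=1/(4N)$ and $J=\lceil8N(b+1)\rceil$. The hypothesis ensures $n\ge64N^2\log J$. Hoeffding's inequality and a union bound over random sign vectors give unit vectors $c_1,\dots,c_J\in\mathbb R^n$ with $|\langle c_i,c_{i'}\rangle|\le\alpha$ for $i\ne i'$.

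Let the $U_j$ be independent uniform functions from $\{1,\dots,J\}$ to itself, and let $v_0=1$. Set

$$x_0=\rho c_1,\qquad K_j=\rho\,\mathrm{conv}\{(c_i,c_{U_j(i)}):1\le i\le J\}.$$

The point with blocks $\rho c_{v_j}$ has norm $D$ and value zero.

**Small residuals reveal the last pointer.** Fix $w$ and let $t_j=\rho-\langle x_j,c_{v_j}\rangle$, so that $t_0=0$. Write the point of $K_j$ nearest to $(x_{j-1},x_j)$ as a convex combination of the generating points. Let $s_j$ be its total weight on indices other than $v_{j-1}$. Then

$$(1-\alpha)\rho s_j\le t_{j-1}+\delta_j,\qquad t_j\le(1+\alpha)\rho s_j+\delta_j.$$

With $\omega=\frac{1+\alpha}{1-\alpha}$, these imply $t_j\le\omega(t_{j-1}+2\delta_j)$. Since $\omega^N<2$, we get $t_j\le4\sum_{i\le j}\delta_i$. Using $\alpha\le1/12$,

$$\|x_N-\rho c_{v_N}\|\le\delta_N+2\rho s_N\le10\sum_j\delta_j.$$

Distinct codewords are more than one apart. If $\sum_j\delta_j<\rho/20$, the codeword nearest to $x_N/\rho$ therefore identifies $v_N$.

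**The last pointer is hard to guess.** We give the classical argument in our notation. Let $\phi_j$ be the total variation distance from uniform of the law of $v_j$ given $\mathcal H_j$. Then $\phi_1=0$.

For $j\ge2$, let $d_j(i)\in[0,1]$ be the total variation distance from uniform of $U(i)$ when $U\sim q_j$. By Lemma B.1, $\phi_j=d_j(v_{j-1})$. Hence

$$\mathbb E[\phi_j\mid\mathcal H_{j-1}]\le\phi_{j-1}+\frac1J\sum_id_j(i)\le\phi_{j-1}+\sqrt{\frac{\mathrm{KL}(q_j\|\nu)}{2J}}.$$

The last step uses Pinsker's inequality, Cauchy–Schwarz, and superadditivity of relative entropy with respect to the product law $\nu$.

Summing and using Lemma B.1 gives $\mathbb E\phi_N\le\sqrt{Nb/(2J)}\le1/4$. The server thus identifies $v_N$ with probability at most $1/J+1/4<1/2$. This proves (5). ∎

## E Proofs of the Corollaries

### E.1 Proof of Corollary 4.3

**Part (a).** Take the instance of Appendix C.2 or D.3 in dimension $d-1$, with $G=\lambda$. The change of dimension is absorbed by $C_0$. Its regularizer is $\lambda\,\mathrm{dist}(\cdot,S)$ for a subspace $S$, and $w^\star\in S$ has norm $D$. The number $s=1+\dim S$ does not depend on the rotations.

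Add a coordinate $t$. The server chooses an orthogonal matrix $A$ whose first $s$ rows span $S\oplus\mathbb Re_d$ and sum to $\sqrt s\,e_d$. Such rows exist: the vectors of any orthonormal basis of this space sum to a vector of norm $\sqrt s$, and the basis can be rotated. Then

$$\|A(w,t)\|_1\ge\sqrt s\,t+\mathrm{dist}(w,S).$$

Put $t_0=\sqrt sD$. Each of the first $s$ rows has last coordinate $1/\sqrt s$, so its inner product with $(w^\star,t_0)$ is nonnegative. The other rows annihilate this point. Thus equality holds at $(w^\star,t_0)$.

Use the initialization $(0,t_0)$ and give the clients

$$\tilde F(w,t)=F(w)+\frac L2(t-t_0)^2-\lambda\sqrt s\,t.$$

This quadratic has the required curvature and depends only on the odd rotations. Moreover,

$$\tilde F(w,t)+\lambda\|A(w,t)\|_1\ge\Phi(w),$$

with equality at $(w^\star,t_0)$. That point is therefore a minimizer, at distance $D$ from the initialization. Both the objective error and the distance of an output $(\hat w,\hat t)$ are at least those of $\hat w$ in the original instance.

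**Part (b).** Given a protocol for the ordinary Lasso, we build one for part (a). The server runs its original procedure from $Aw_0$. It multiplies incoming vectors by $A$, and outgoing vectors and its output by $A^\top$. The clients are unchanged.

The clients are equivariant and the channel is rotation-invariant. In the server's coordinates, the run is therefore distributed as the original protocol on the loss $\tilde F\circ A^\top$ with regularizer $\lambda\|\cdot\|_1$. Errors and load are unchanged, so part (a) applies. ∎

### E.2 Proof of Corollary 4.4

Use the residuals of Appendix D.3 and set

$$F_1=\frac L2\sum_{j\text{ odd}}\delta_j^2,\qquad F_2=\frac L2\sum_{j\text{ even}}\delta_j^2.$$

Merging client 2 with the server gives a strategy in the chasing game with load at most $b$. The minimum of $F$ is zero. By Cauchy–Schwarz, (6) and (3),

$$\mathbb EF(\hat w)=\frac L4\,\mathbb E\sum_j\delta_j(\hat w)^2\ge\frac L{8N}\,\mathbb E\|\hat x_N-\rho v_N\|^2\ge(1-\varepsilon)\frac{LD^2}{8N^2}.\qquad∎$$
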